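\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\mb}{\mathbf}
\newcommand{\Id}{\mathbf I}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Shared information and blind deconvolution]{Shared Information and the Sample Complexity of Blind Deconvolution on Graphs with Arbitrary Source Covariance}
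\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a logarithmic factor, how many observations are needed to recover the signs of the frequency responses of a shift-invariant graph channel, given their magnitudes, the noise level and the covariance of a Gaussian source. On a graph of order $N$ the answer lies between $1/(4\kappa)$ and $\lceil\log(10N^2)/\kappa\rceil$, where $\kappa$ is the shared information of the observed frequency components. This holds for every nonsingular covariance, and neither the pairwise correlations nor a minimum cut can take the place of $\kappa$. From a Cheeger inequality for canonical correlations we derive a polynomial-time algorithm that loses only logarithmic factors and also applies to sub-Gaussian sources. When the magnitudes and the noise level are unknown but lie in a fixed range, it performs blind deconvolution from $1/\kappa+\chi^2$ observations up to logarithms, where $\chi$ is a condition number. We show that some dependence on conditioning is then unavoidable.
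\end{abstract}

\maketitle

\section{Introduction}

Data on a network often reach the observer through an unknown medium, which graph signal processing models by a graph filter \cite{Ortega}. In this paper, we ask how many observations
\begin{equation}\label{model}
\mb y_m=\mb H\mb x_m+\mb n_m,\qquad 1\le m\le M,
\end{equation}
are needed to identify a shift-invariant channel $\mb H$ up to a global sign, when $\mb n_m$ is white noise and only the covariance of the source signals $\mb x_m$ is known. This form of blind deconvolution was proposed by Zare, Shi and Sun \cite{ZSS}. They estimate the magnitudes of the frequency responses from the empirical covariance. They then propagate signs along a spanning tree of an \emph{observation graph}, whose weights are the absolute correlations between frequencies. Their estimate is consistent whenever this graph is connected, which is a qualitative form of nonstationarity. Their work leaves open which quantitative property of the source determines the cost of deconvolution.

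Blind identification of graph filters has also been studied for sparse sources \cite{Segarra,YeMateos}, and with known source covariances as a step in topology inference \cite{Shafipour}. In the Fourier domain, \eqref{model} is a blind gain calibration problem, for which guarantees are available under subspace and sparsity models \cite{LLB}. The recovery of signs resembles synchronization from independent pairwise measurements \cite{ABBS}, where the minimum cut of the measurement graph is the key parameter \cite{CSG}. This analogy can fail for correlated signals. In Section \ref{sec:pairwise} we give two sources for which every test between two sign patterns is exactly equally hard. One of them needs a single observation, and the other needs at least a constant multiple of $N/\log N$.

The correct parameter is the \emph{shared information}
\[
\kappa=\min_{\cP}\ \frac1{2(|\cP|-1)}\log\frac{\prod_{i\in\cP}\det\Sig_{ii}}{\det\Sig}.
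\]
Here $\Sig$ is the covariance of the observations in the Fourier domain, and $\cP$ ranges over all partitions of the frequencies into at least two blocks. This quantity comes from the theory of secret key agreement \cite{CN,Chan,BN}, and it can be computed in polynomial time \cite{Chan}. It has recently appeared in a different recovery problem, multi-view planted matching \cite{WH}. Our main result, Theorem \ref{thm:main}, concerns Gaussian sources when the magnitudes and the noise level are given. It states that, to recover all signs with probability $9/10$,
\[
M\kappa\ge\log(10N^2)\ \text{ is sufficient}\qquad\text{and}\qquad M\kappa\ge1/4\ \text{ is necessary}.
\]
There is no assumption on the graph, the signal-to-noise ratio or the conditioning of $\Sig$, and both bounds are attained up to absolute constants. The case $M=1$ gives a criterion for real phase retrieval of a Gaussian signal from an arbitrary frame.

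The estimator behind this result is not efficient. Theorem \ref{thm:sdp} gives a polynomial-time algorithm that needs $1+1/\kappa$ observations up to logarithmic factors, and it does not require Gaussian sources. Its main ingredient is a Cheeger inequality for a Laplacian whose edge weights may be negative (Proposition \ref{prop:cheeger}). Theorem \ref{thm:blind} then treats the full problem, with unknown magnitudes and noise level. The recovered signals approximate the Wiener filter that uses all frequencies jointly. The cost is an additive term that depends on the condition number. Section \ref{sec:cond} shows that such a term cannot be dropped, but we do not determine its optimal size.

Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:main} contains the estimators and the three theorems. Section \ref{sec:demo} tests their sharpness on explicit sources, and the Appendix proves a concentration estimate.

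\section{Preliminaries in graph signal processing and information theory}\label{sec:prelim}

Throughout, $N\ge2$, $V_N=\{1,\dots,N\}$, $\ell=\log_2(2N)$ and $0<\delta<1$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $C_0$ for absolute constants that may change from line to line.

\begin{enumerate}
\item \textit{Graph Fourier transform and shift-invariant channel}: Fix a real symmetric graph shift of order $N$ with distinct eigenvalues, and an orthogonal matrix $\mb U$ of its eigenvectors. The graph Fourier transform of $\mb x$ is $\widehat{\mb x}=\mb U^\top\mb x$. A channel commutes with the shift exactly when $\mb H=\mb U\Gam\mb U^\top$ with $\Gam=\diag[\gamma(1),\dots,\gamma(N)]$.

\item \textit{Blocks}: Let $\cQ$ be a family of disjoint nonempty subsets of $V_N$, called blocks and denoted by $i,j$. We write $\Om_{ij}$ for the corresponding submatrices of $\Om$. For subfamilies $J,J'$, the submatrix $\Om_{JJ'}$ is indexed by their unions, and $\Om_J=\Om_{JJ}$. The block diagonal part of $\Om$ is $\bd(\Om)$. For $\mb t\in\mathbb R^{\cQ}$, the diagonal matrix $\mb D_{\mb t}$ equals $t_i\Id$ on block $i$. For $\mb t\in\mathbb R^N$, it is $\diag(\mb t)$.

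\item \textit{Shared information}: For $\Om\succ0$, the total correlation of $\cQ$ and the shared information are
\[
\TC(\cQ)=\frac12\log\frac{\prod_{i\in\cQ}\det\Om_{ii}}{\det\Om_{\cQ}},\qquad
\kappa(\Om)=\min_{|\cP|\ge2}\frac{\TC(\cP)}{|\cP|-1},
\]
where $\cP$ ranges over partitions of $V_N$. Both are invariant under rescaling of the coordinates. We have $\kappa(\Om)>0$ exactly when the nonzero entries of $\Om$ form a connected graph. Put $\boldsymbol\Delta=\Om-\bd(\Om)$. Taylor's formula for $u\mapsto-\frac12\log\det(\bd(\Om)+u\boldsymbol\Delta)$, whose derivative vanishes at $0$, gives
\begin{equation}\label{taylor}
\TC(\cP)=\frac12\int_0^1(1-u)\tr\Big[\big((\bd(\Om)+u\boldsymbol\Delta)^{-1}\boldsymbol\Delta\big)^2\Big]\,du.
\end{equation}

\item \textit{Canonical correlations}: Let $\Th\succ0$, let $J,J'$ be disjoint, and put $\mb R=\Th_J^{-1/2}\Th_{JJ'}\Th_{J'}^{-1/2}$. The sum of the squared canonical correlations is $\rho(J,J')=\|\mb R\|_F^2$. Let $\mb K=(\Th_{J\cup J'})^{-1}$ and $\mb Z=\Th_J^{-1/2}(\Id-\mb R\mb R^\top)^{-1/2}$. Block inversion gives $\mb K_J=\mb Z\mb Z^\top$ and $\mb K_J-\Th_J^{-1}=\mb Z\mb R\mb R^\top\mb Z^\top$. Hence
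\begin{equation}\label{schur}
\mb K_J\succeq\Th_J^{-1},\qquad
\lambda_{\min}(\mb K_J)\,\rho(J,J')\le\tr(\mb K_J-\Th_J^{-1})\le\|\mb K_J\|\,\rho(J,J').
\end{equation}

\item \textit{Sub-Gaussian signals}: For $\beta\ge2$, call a random vector \emph{$\beta$-linear} if it is a linear image of finitely many independent variables $\xi_a$ with mean zero, variance one and $\E\exp(\xi_a^2/\beta^2)\le2$. Centered Gaussian vectors are $2$-linear. Let $\mb z_m$ be i.i.d.\ and $\beta$-linear with covariance $\Om$. By the Hanson--Wright inequality \cite{RV}, for any matrix $\mb G$ and $u>0$,
\begin{equation}\label{hw}
\Big|\frac1M\sum_{m=1}^M\mb z_m^\top\mb G\mb z_m-\tr(\mb G\Om)\Big|\le C_0\beta^2\|\Om\|\,\|\mb G\|_F\Big(\sqrt{\frac uM}+\frac uM\Big)
\end{equation}
with probability at least $1-2e^{-u}$.
\end{enumerate}

\section{Channel estimation and blind reconstruction}\label{sec:main}

We work under the following hypotheses on the model \eqref{model}.

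\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The channel is shift-invariant, and $\gamma(n)\ne0$ for all $n$.
\item[(ii)] The noises are i.i.d.\ $\mathcal N(\mb0,\sigma^2\Id)$ with $\sigma\ge0$, and are independent of the sources.
\item[(iii)] The sources are i.i.d.\ and $\beta$-linear, and $\mb C=\operatorname{cov}(\widehat{\mb x}_m)$ is known.
\item[(iv)] The matrix $\Sig=|\Gam|\mb C|\Gam|+\sigma^2\Id$ is nonsingular, and $\kappa:=\kappa(\Sig)>0$.
\end{itemize}
\end{assumption}

The condition $\kappa>0$ is the connectedness of the source graph assumed in \cite{ZSS}. Let $\mb s\in\{-1,1\}^N$ be the vector of signs of the $\gamma(n)$. Then $\widehat{\mb y}_m$ has covariance $\mb D_{\mb s}\Sig\mb D_{\mb s}$. We first recover $\pm\mb s$ when $\Sig$ is known, and we remove this knowledge in Section \ref{sec:blind}.

\subsection{Signs of frequency responses of the unknown channel}\label{sec:signs}

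Our estimator merges blocks of frequencies. It maintains a partition $\cP$ of $V_N$ and a sign vector $\widetilde{\mb s}$, which is meant to agree with $\mb s$ up to one sign on each block. Initially $\cP$ consists of singletons and $\widetilde{\mb s}=\mb1$. Set
\[
\varphi(g)=\log g!+(g-1)\log(N/\delta),
\]
and compute total correlations from $\Sig$. While $|\cP|\ge2$, choose by a fixed rule a subfamily $\cQ\subseteq\cP$ that is minimal under inclusion subject to
\begin{equation}\label{dense}
|\cQ|\ge2\quad\text{and}\quad M\TC(\cQ)\ge\varphi(|\cQ|).
\end{equation}
Restrict the vectors $\mb D_{\widetilde{\mb s}}\widehat{\mb y}_m$ to the blocks of $\cQ$, and find $\mb t\in\{-1,1\}^{\cQ}$ maximizing their likelihood under $\mathcal N(\mb0,\mb D_{\mb t}\Sig_{\cQ}\mb D_{\mb t})$. Multiply $\widetilde{\mb s}$ by $t_i$ on each block $i\in\cQ$, and merge these blocks into one. Every stage uses the same $M$ observations.

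\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold with Gaussian sources, and let $M\ge1$.
\begin{itemize}
\item[(i)] If $M\kappa\ge\log(N^2/\delta)$, then for every $\mb s$ the above procedure returns $\pm\mb s$ with probability at least $1-\delta$.
\item[(ii)] If some estimator, which may depend on $\Sig$, returns $\pm\mb s$ with probability at least $9/10$ for every $\mb s$, then $M\kappa\ge1/4$.
\end{itemize}
\end{thm}

\begin{proof}
(i) If $|\cP|=k\ge2$, then
\[
M\TC(\cP)\ge(k-1)\log(N^2/\delta)\ge\varphi(k),
\]
because $k!\le N^{k-1}$. So a minimal family $\cQ$ satisfying \eqref{dense} exists. The sequence of partitions and families does not depend on the data.

Fix a stage and put $g=|\cQ|$. Let $J\subset\cQ$ consist of $r$ blocks, $1\le r<g$, and let $J'=\cQ\setminus J$. The mutual information across this cut is
\[
I(J):=\frac12\log\frac{\det\Sig_J\det\Sig_{J'}}{\det\Sig_{\cQ}}=\TC(\cQ)-\TC(J)-\TC(J').
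\]
By minimality, $M\TC(J)\le\varphi(r)$ and $M\TC(J')\le\varphi(g-r)$; for a single block both sides vanish. Therefore
\begin{equation}\label{expansion}
M\,I(J)\ge\varphi(g)-\varphi(r)-\varphi(g-r)=\log\binom gr+\log\frac N\delta.
\end{equation}
Let $\mb t$ equal $-1$ on $J$ and $1$ on $J'$, and let $p_{\mb t}$ be the density of $\mathcal N(\mb0,\mb D_{\mb t}\Sig_{\cQ}\mb D_{\mb t})$. The matrices $\Sig_{\cQ}$ and $\mb D_{\mb t}\Sig_{\cQ}\mb D_{\mb t}$ have the same determinant, and their average is $\Sig_J\oplus\Sig_{J'}$. The formula for the affinity of two Gaussian densities thus gives
\[
\int\sqrt{p_{\mb1}\,p_{\mb t}}=\Big(\frac{\det\Sig_{\cQ}}{\det\Sig_J\det\Sig_{J'}}\Big)^{1/2}=e^{-I(J)}.
\]
The restrictions of the vectors $\mb D_{\mb s}\widehat{\mb y}_m$ to $\cQ$ are i.i.d.\ with density $p_{\mb1}$. Call the stage \emph{bad} if their likelihood under some nonconstant $\mb t$ is at least their likelihood under $\mb1$. Apply Markov's inequality to the square root of each likelihood ratio. By \eqref{expansion}, the stage is bad with probability at most
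\[
\sum_Je^{-MI(J)}\le\sum_{r=1}^{g-1}\binom gr\binom gr^{-1}\frac\delta N=\frac{(g-1)\delta}N.
\]
The numbers $g-1$ add up to $N-1$ over all stages. So no stage is bad, with probability at least $1-\delta$.

On this event we argue by induction. If $\widetilde{\mb s}$ agrees with $\mb s$ up to a sign on each block, then $\mb D_{\widetilde{\mb s}}\widehat{\mb y}_m$ differs from $\mb D_{\mb s}\widehat{\mb y}_m$ by these block signs. The likelihood is maximized only at these signs and their negatives. Hence the agreement persists after merging, and at the end $\widetilde{\mb s}=\pm\mb s$.

(ii) Let $\cP$ be a partition into $k\ge2$ blocks, and draw $\mb s$ uniformly among the sign vectors that are constant on blocks. Compare the joint law of $\mb s$ and the data with the law under which the $\widehat{\mb y}_m$ are i.i.d.\ $\mathcal N(\mb0,\bd(\Sig))$ and independent of $\mb s$. Since $\tr(\bd(\Sig)^{-1}\mb D_{\mb s}\Sig\mb D_{\mb s})=N$, the Kullback--Leibler divergence of the first law from the second is $M\TC(\cP)$. The estimator succeeds with probability $p\ge9/10$ under the first law and $q\le2^{1-k}$ under the second. The binary entropy of $p$ is below $0.33$, so the data processing inequality gives
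\[
M\TC(\cP)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge0.9(k-1)\log2-0.33\ge\frac{k-1}4.
\]
Minimizing over $\cP$ completes the proof.
\end{proof}

\begin{rem}{\rm
Let $\mb f\sim\mathcal N(\mb0,\Sig)$ with $\Sig=\boldsymbol\Phi\boldsymbol\Phi^\top+\sigma^2\Id$ and $\sigma>0$. These are the noisy coefficients of a standard Gaussian signal in an arbitrary real frame $\boldsymbol\Phi$. Recovering $\pm\mb f$ from the absolute values of its entries is equivalent to recovering an unknown $\pm\mb s$ from $\mb D_{\mb s}\mb f$. By the case $M=1$, this is possible with probability $9/10$ if $\kappa\ge\log(10N^2)$, and impossible if $\kappa<1/4$. This is a quantitative counterpart of the rank criterion for almost injectivity in \cite{FMNW}, which involves only partitions into two blocks.}
\end{rem}

\subsection{Recovery of the signs in polynomial time}\label{sec:sdp}

We keep the merging scheme, but choose $\cQ$ so that a semidefinite program can replace the likelihood search. The algorithm is given a matrix $\Om\succ0$ with $\kappa(\Om)>0$ and condition number $\chi$, for instance $\Om=\Sig$. For a partition $\cP$ into $k\ge2$ blocks, put
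\[
\Lam=\bd(\Om)^{-1/2},\qquad\mb A=\Lam\Om\Lam-\Id,\qquad\Th=\Id+\mb A/2.
\]
Then $\mb A_{ii}=\mb0$, the eigenvalues of $\Id+\mb A$ lie in $[1/\chi,\chi]$, and $\Id/2\preceq\Th\preceq\chi\Id$. For $\cQ\subseteq\cP$, write $\mb K=(\Th_{\cQ})^{-1}\preceq2\Id$, and define degrees, a volume and a Laplacian by
\begin{gather*}
d_i^{\cQ}=\tr(\mb K_{ii}-\Id),\qquad\vol(\cQ)=\sum_{i\in\cQ}d_i^{\cQ},\\
\mb t^\top\mb L^{\cQ}\mb t=\tr(\mb D_{\mb t}\mb K\mb D_{\mb t}\Th_{\cQ})-\tr\mb D_{\mb t}^2,\qquad\mb t\in\mathbb R^{\cQ}.
\end{gather*}
The symmetric matrix $\mb L^{\cQ}$ has zero row sums. Its off-diagonal entries $\tr(\mb K_{ij}\Th_{ji})$ can have either sign. For singleton blocks, $\mb L^{\cQ}+\Id$ is the entrywise product of $\Th_{\cQ}$ with its inverse, studied in \cite[Section 5.4]{HJ}. All canonical correlations below refer to $\Th$. By \eqref{schur},
\begin{equation}\label{degree}
\rho(\{i\},\cQ\setminus\{i\})\le d_i^{\cQ}\le d_i^{\cP},\qquad
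\vol(J\cup J')\le\vol(J)+\vol(J')+4\rho(J,J').
\end{equation}

The average degree is controlled by the shared information:
\begin{equation}\label{dbar}
\bar d:=\frac{\vol(\cP)}k\ge\frac{\kappa(\Om)}{12\log(e\chi)}.
\end{equation}
To see this, let $a$ run through the eigenvalues of $\mb A$. Since $\tr\mb A=0$,
\[
2\TC(\cP)=\sum_a\big(a-\log(1+a)\big),\qquad2\vol(\cP)=\sum_a\frac{a^2}{2+a}.
\]
For $a\ge-1/2$ we have $a-\log(1+a)\le a^2/(1+a)\le3a^2/(2+a)$. For $a<-1/2$ we have $a-\log(1+a)\le\log\chi$ and $a^2/(2+a)\ge1/6$. Thus $k\kappa(\Om)/2\le\TC(\cP)\le6\log(e\chi)\vol(\cP)$, which is \eqref{dbar}.

Give block $i$ the weight $\nu_i=d_i^{\cP}+\bar d$, and set
\[
\nu(J)=\sum_{i\in J}\nu_i,\qquad\Var_\nu(\mb t)=\min_{c\in\mathbb R}\sum_{i\in\cQ}\nu_i(t_i-c)^2.
\]
The usual proof of Cheeger's inequality \cite{Chung} needs nonnegative edge weights. We construct such weights for each test vector by orthogonalizing the blocks in two opposite orders.

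\begin{prop}\label{prop:cheeger}
Let $\mb t\in\mathbb R^{\cQ}$ be nonconstant, and number the blocks of $\cQ$ so that $t_1\le\dots\le t_g$. Then for some $1\le l<g$, the families $J=\{1,\dots,l\}$ and $J'=\cQ\setminus J$ satisfy
\[
\frac{\rho(J,J')}{\min(\nu(J),\nu(J'))}\le8\Big(\frac{\mb t^\top\mb L^{\cQ}\mb t}{\Var_\nu(\mb t)}\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
Subtracting a constant, we may assume that $0$ is a $\nu$-weighted median of $\mb t$. Put $\mathcal E=\mb t^\top\mb L^{\cQ}\mb t$. Let $\mathcal H_i$ be the span of the columns of $\Th_{\cQ}^{1/2}$ in block $i$, and let $\bPi_J$ be the orthogonal projection onto $\sum_{i\in J}\mathcal H_i$. Then $\rho(J,J')=\tr(\bPi_J\bPi_{J'})$. Define two orthogonal resolutions of the identity and their overlaps by
\[
\mb P_i=\bPi_{\le i}-\bPi_{<i},\qquad\mb P_j'=\bPi_{\ge j}-\bPi_{>j},\qquad w_{ij}=\tr(\mb P_i\mb P_j')\ge0.
\]
These weights reproduce the cuts in the statement:
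\begin{equation}\label{ch1}
\rho_l:=\rho(\{1,\dots,l\},\{l+1,\dots,g\})=\sum_{i\le l<j}w_{ij}.
\end{equation}

Next we bound their Dirichlet form. The matrix $\mb Z=\Th_{\cQ}^{1/2}\mb D_{\mb t}\Th_{\cQ}^{-1/2}$ acts on $\mathcal H_i$ as multiplication by $t_i$. So $\mb Z-t_i\Id$ maps the range of $\bPi_{\le i}$ into that of $\bPi_{<i}$, and $\mb P_i\mb Z\mb P_i=t_i\mb P_i$. Therefore
\[
\Big\|\mb Z-\sum_it_i\mb P_i\Big\|_F^2=\|\mb Z\|_F^2-\tr\mb D_{\mb t}^2=\mathcal E.
\]
In other words, $\sqrt{\mathcal E}$ is Henrici's departure from normality \cite{Henrici} of $\mb Z$. The same identity holds for the $\mb P_j'$, so the triangle inequality gives
\begin{equation}\label{ch2}
\sum_{i,j}w_{ij}(t_i-t_j)^2=\Big\|\sum_it_i\mb P_i-\sum_jt_j\mb P_j'\Big\|_F^2\le4\mathcal E.
\end{equation}

Finally we bound their degrees. By \eqref{degree},
\[
\|\mb P_i-\bPi_{\{i\}}\|_F^2=2\tr(\bPi_{<i}\bPi_{\{i\}})\le2\rho(\{i\},\cQ\setminus\{i\})\le2\nu_i,
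\]
and likewise for $\mb P_i'$. Hence
\begin{equation}\label{ch3}
\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}=\tfrac12\|\mb P_i-\mb P_i'\|_F^2\le4\nu_i.
\end{equation}

Let $h$ be the smallest of the $g-1$ ratios in the statement, and put $q_i=t_i|t_i|$. Summation by parts about the median and \eqref{ch1} give
\[
h\sum_i\nu_it_i^2\le\sum_l(q_{l+1}-q_l)\rho_l=\sum_{i<j}w_{ij}(q_j-q_i)\le\sum_{i<j}w_{ij}(t_j-t_i)(|t_i|+|t_j|).
\]
By the Cauchy--Schwarz inequality, \eqref{ch2} and \eqref{ch3}, the right side is at most $(4\mathcal E)^{1/2}(16\sum_i\nu_it_i^2)^{1/2}$. Since $\sum_i\nu_it_i^2\ge\Var_\nu(\mb t)$, the result follows.
\end{proof}

We now adapt the recursive spectral splitting of \cite{KVV}. Put $\lambda=(128\ell)^{-2}$.

\begin{prop}\label{prop:gap}
With at most $k$ eigenvector computations one can find $\cQ\subseteq\cP$ with $|\cQ|\ge2$ such that
\begin{equation}\label{gap}
\mb t^\top\mb L^{\cQ}\mb t\ge\lambda\Var_\nu(\mb t)\quad\text{for all }\mb t\in\mathbb R^{\cQ}.
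\end{equation}
\end{prop}

\begin{proof}
Start with the single piece $\cP$, and keep the weights $\nu_i$ fixed. If a piece with at least two blocks violates \eqref{gap}, an eigenvector computation finds a violating $\mb t$, and we split the piece by Proposition \ref{prop:cheeger}. By \eqref{degree}, this lowers the total volume of the pieces by at most $\min(\nu(J),\nu(J'))/(4\ell)$.

A block lies on the lighter side of a split at most $\log_2(\nu(\cP)/\bar d)=\log_2(2k)\le\ell$ times. So the total loss is at most $\nu(\cP)/4=\vol(\cP)/2$. Single blocks have volume zero, while $\vol(\cP)>0$. The process must therefore reach a piece with at least two blocks that satisfies \eqref{gap}.
\end{proof}

For this family $\cQ$, let $\mb B=\bd(\mb K)-\mb K$. Given vectors $\mb u_1,\dots,\mb u_{M_0}$ with block components $\mb u_{m,i}$, form the matrix
\begin{equation}\label{W}
\mb W=\Big[\frac1{M_0}\sum_{m=1}^{M_0}\mb u_{m,i}^\top\mb B_{ij}\mb u_{m,j}\Big]_{i,j\in\cQ}
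\end{equation}
and consider the semidefinite program
\begin{equation}\label{sdp}
\text{maximize }\tr(\mb W\mb V)\quad\text{subject to}\quad\mb V\succeq0\ \text{ and }\ V_{ii}=1,\ i\in\cQ.
\end{equation}
This relaxation is standard in phase retrieval and synchronization, and the Laplacian certificate used below comes from that literature \cite{WAM,ABBS,Bandeira}. The resulting procedure is Algorithm \ref{alg}. It runs in polynomial time.

\begin{algorithm}[t]
\caption{Sign recovery by merging blocks of frequencies}\label{alg}
\begin{algorithmic}
\STATE INPUT: The matrix $\Om$, vectors $\mb z_1,\dots,\mb z_M$, and $\delta$.
\STATE ALGORITHM: Divide the data into $p=\lceil4\log(N/\delta)\rceil$ batches of size $M_0=\lfloor M/p\rfloor$. Start from the partition $\cP$ into singletons and $\widetilde{\mb s}=\mb1$. While $|\cP|\ge2$:
\STATE (i) Find $\cQ$ as in Proposition \ref{prop:gap}, and fix an anchor block $i_0\in\cQ$.
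\STATE (ii) For each batch, form \eqref{W} from $\mb u_m=\Lam\mb D_{\widetilde{\mb s}}\mb z_m$, and solve \eqref{sdp} with additive error at most $\lambda\bar d/2$.
\STATE (iii) On each block $i\in\cQ$, multiply $\widetilde{\mb s}$ by the majority over the batches of the sign of $V_{i_0i}$. Merge the blocks of $\cQ$.
\STATE OUTPUT: The sign vector $\widetilde{\mb s}$.
\end{algorithmic}
\end{algorithm}

The next theorem allows the true covariance to differ from $\Om$, as it will when the magnitudes are estimated. When $\Sig$ is known, it applies with $\mb z_m=\widehat{\mb y}_m$ and $\Om^*=\Om=\Sig$.

\begin{thm}\label{thm:sdp}
Suppose that the vectors $\mb D_{\mb s}\mb z_m$ are i.i.d.\ and $\beta$-linear with covariance $\Om^*$, where
\begin{equation}\label{robust}
\Om^*\preceq4\Om,\qquad\Omega^*(n,n')=h_nh_{n'}\Omega(n,n')\ \text{ for }n\ne n',\qquad|h_n-1|\le\eta:=\frac{\lambda}{36\chi}.
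\end{equation}
If
\[
M\ge C_0\beta^4\ell^6\log\frac N\delta\,\Big(1+\frac{\log(e\chi)}{\kappa(\Om)}\Big),
\]
then Algorithm \ref{alg} returns $\pm\mb s$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
The partitions and families depend only on $\Om$. Fix a stage and a batch, and let $\mb W$ be formed from $\mb u_m=\Lam\mb D_{\mb s}\mb z_m$. With $\mb N=\diag[\nu_i]_{i\in\cQ}$, define
\begin{equation}\label{norm}
\|\mb Z\|_\nu=\|\mb N^{-1/2}\mb Z\mb N^{-1/2}\|+\max_i\frac{|(\mb Z\mb1)_i|}{\nu_i},\qquad
\mathcal L(\mb Z)=\diag(\mb Z\mb1)-\mb Z.
\end{equation}
For symmetric $\mb Z$, the matrix $\mathcal L(\mb Z)$ annihilates constants, so $|\mb t^\top\mathcal L(\mb Z)\mb t|\le\|\mb Z\|_\nu\Var_\nu(\mb t)$. The matrix $\mb W^0=[\tr(\mb B_{ij}\mb A_{ji})]$ satisfies $\mathcal L(\mb W^0)=2\mb L^{\cQ}$. We show that $\mb W$ is close to $\mb W^0$.

Let $\mb F=\mb K+\Th_{\cQ}-2\Id=(\Th_{\cQ}-\Id)^2\mb K\succeq0$. Then $\tr\mb F_{ii}=d_i^{\cQ}\le\nu_i$. Also $(\mb K-\Id)^2\preceq2\mb F$ and $(\Th_{\cQ}-\Id)^2\preceq\chi\mb F$. Taking traces of diagonal blocks gives the first two of the bounds
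\begin{equation}\label{rows}
\sum_{j\in\cQ}\|\mb B_{ij}\|_F^2\le2\nu_i,\qquad\sum_{j\in\cQ}\|\mb A_{ij}\|_F^2\le4\chi\nu_i,\qquad\|\mb B\|\le2.
\end{equation}
The third follows from $0\preceq\mb K\preceq2\Id$.

By \eqref{robust}, for $i\ne j$ we have
\[
\E\,\mb u_{m,j}\mb u_{m,i}^\top=(\Id+\mb E_j)\mb A_{ji}(\Id+\mb E_i)^\top,
\]
where the $\mb E_i$ are the diagonal blocks of $\Lam(\mb D_{\mb h}-\Id)\Lam^{-1}$. They satisfy $\|\mb E_i\|\le\eta\sqrt\chi\le1$. Hence, by \eqref{rows},
\[
\sum_j|\E W_{ij}-W_{ij}^0|\le3\eta\sqrt\chi\sum_j\|\mb B_{ij}\|_F\|\mb A_{ij}\|_F\le9\eta\chi\nu_i=\frac{\lambda\nu_i}4.
\]
Since the matrices are symmetric, this gives $\|\E\mb W-\mb W^0\|_\nu\le\lambda/2$.

The covariance of $\mb u_m$ is at most $4(\Id+\mb A)\preceq8\Th$. By Proposition \ref{prop:conc}, \eqref{dbar} and the assumption on $M$, we get $\E\|\mb W-\E\mb W\|_\nu\le\lambda/20$. So, with probability at least $9/10$, the batch is \emph{good} in the sense that $\|\mb W-\mb W^0\|_\nu\le\lambda$. For a good batch, \eqref{gap} gives
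\[
\mb t^\top\mathcal L(\mb W)\mb t\ge\lambda\Var_\nu(\mb t)\ge\lambda\bar d\,(t_i-t_j)^2/2\quad\text{for all }\mb t\text{ and }i,j.
\]
Writing a feasible $\mb V$ as a sum of matrices $\mb t\mb t^\top$, we obtain
\[
\tr(\mb W\mb1\mb1^\top)-\tr(\mb W\mb V)=\tr(\mathcal L(\mb W)\mb V)\ge\lambda\bar d\,(1-V_{ij}).
\]
Thus every solution of \eqref{sdp} with error at most $\lambda\bar d/2$ has all entries at least $1/2$.

By Hoeffding's inequality, a strict majority of the batches are good, except with probability $e^{-0.32p}\le\delta/N$. There are fewer than $N$ stages, so this holds at all stages with probability at least $1-\delta$. If $\widetilde{\mb s}$ differs from $\mb s$ by block signs $\mb t$, then the algorithm forms $\diag(\mb t)\mb W\diag(\mb t)$ in place of $\mb W$. Every good batch then returns $V_{i_0i}$ with the sign $t_{i_0}t_i$. Induction over the stages completes the proof.
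\end{proof}

\subsection{Blind deconvolution with unknown magnitudes and noise level}\label{sec:blind}

Divide $\widehat x(n)$ by its standard deviation and multiply $\gamma(n)$ by the same number, so that $C(n,n)=1$. Assume that, for a known $b\ge1$,
\begin{equation}\label{range}
b^{-1}\le\gamma(n)^2\le b\ \text{ for all }n,\qquad\sigma^2\le b.
\end{equation}
Let $\chi$ now be the condition number of
\[
\Om=\mb C+\sigma^2\Gam^{-2}=|\Gam|^{-1}\Sig|\Gam|^{-1}.
\]
Then $\kappa(\Om)=\kappa$, and $w:=\|\mb C-\Id\|_F^2$ is positive. Fix an accuracy $\epsilon$ and put $\alpha=c_1\epsilon$, where $c_1>0$ is a small constant depending only on $b$. Split the observations into three groups of equal size, and use one group in each of the following steps.

\begin{enumerate}
\item Let $v(n)$ be the empirical mean of $\widehat y_m(n)^2$. For each $\tau\in\{0,\alpha,2\alpha,\dots\}$ with $\tau\le2b$ and $\tau\le\min_nv(n)-1/(2b)$, set
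\[
\mb G_\tau=\diag\big[(v(n)-\tau)^{-1/2}\big],\qquad\Om^{(\tau)}=\mb C+\tau\mb G_\tau^2.
\]
Discard $\tau$ if $\Om^{(\tau)}$ is singular.

\item For each $\tau$, run Algorithm \ref{alg} with the matrix $\Om^{(\tau)}$, the vectors $\mb G_\tau\widehat{\mb y}_m$, and $\delta/(45b^2)$ in place of $\delta$. Call the output $\mb s_\tau$, and put $\Gam_\tau=\mb D_{\mb s_\tau}\mb G_\tau^{-1}$.

\item Let $q(\tau)$ be the empirical mean of $w^{-1}\widehat{\mb y}_m^\top\Gam_\tau^{-1}(\mb C-\Id)\Gam_\tau^{-1}\widehat{\mb y}_m$. Let $\tau_*$ be the smallest $\tau$ with $q(\tau)\ge1-2b\alpha$, and report failure if there is none.
\end{enumerate}

Our estimates are $\sigma_M^2=\tau_*$ and $\Gam_M=\diag[\gamma_M(n)]=\Gam_{\tau_*}$. The recovered signals $\widetilde{\mb x}_m$ and the outputs $\mb x_{m,W}$ of the Wiener filter for the true channel are defined by
\[
\widehat{\widetilde{\mb x}}_m=\mb C\big(\Om^{(\tau_*)}\big)^{-1}\Gam_M^{-1}\widehat{\mb y}_m,\qquad
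\widehat{\mb x}_{m,W}=\mb C\Om^{-1}\Gam^{-1}\widehat{\mb y}_m.
\]

\begin{thm}\label{thm:blind}
Let Assumption \ref{ass} and \eqref{range} hold, and let $0<\epsilon\le1/(\chi\ell^2)$. There is a constant $C_1$, depending only on $b$ and $\beta$, with the following property. If
\begin{equation}\label{Mblind}
M\ge C_1\ell^6\log\frac N\delta\,\Big(1+\frac{\log(e\chi)}\kappa\Big)+\frac{C_1}{\epsilon^2}\Big(1+\frac1w\Big)\log\frac N{\epsilon\delta},
\end{equation}
then with probability at least $1-\delta$ there is $\varsigma\in\{-1,1\}$ such that, for all $n$ and $m$,
\[
|\sigma_M^2-\sigma^2|\le\epsilon,\qquad|\gamma_M(n)-\varsigma\gamma(n)|\le\epsilon|\gamma(n)|,\qquad
\|\widetilde{\mb x}_m-\varsigma\mb x_{m,W}\|_2\le\chi\epsilon\|\mb y_m\|_2.
\]
\end{thm}

\begin{proof}
Write $C_b$ for constants depending only on $b$. By \eqref{hw} applied to each coordinate, with probability at least $1-\delta/3$,
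\begin{equation}\label{variances}
|v(n)-\gamma(n)^2-\sigma^2|\le\alpha\quad\text{for all }n.
\end{equation}
Condition on a first group for which this holds, and put $h_n(\tau)=|\gamma(n)|(v(n)-\tau)^{-1/2}$.

Call a grid point $\tau$ \emph{close} if $|\tau-\sigma^2|\le7b^2\alpha$. There are at most $15b^2$ close points. For each of them, \eqref{variances} gives
\begin{equation}\label{close}
|h_n(\tau)-1|\le C_b\alpha,\qquad\|\Om^{(\tau)}-\Om\|\le C_b\alpha.
\end{equation}
Since $\lambda_{\min}(\Om)\ge1/\chi$, for small $c_1$ we have $\frac12\Om\preceq\Om^{(\tau)}\preceq\frac32\Om$. So $\Om^{(\tau)}$ has condition number at most $3\chi$. It has the same off-diagonal entries as $\Om$, and the integrand in \eqref{taylor} is monotone in the inverse matrix that it contains. Hence $\kappa(\Om^{(\tau)})\ge4\kappa/9$.

The covariance of $\mb D_{\mb s}\mb G_\tau\widehat{\mb y}_m$ is $\Om^*=\mb D_{\mb h}\Om\mb D_{\mb h}$. Since
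\[
\|\Om^{1/2}\mb D_{\mb h}\Om^{-1/2}\|\le1+C_b\alpha\sqrt\chi\le\sqrt2,
\]
we have $\Om^*\preceq2\Om\preceq4\Om^{(\tau)}$. As $\alpha\le c_1/(\chi\ell^2)$, all of \eqref{robust} holds for $\Om^{(\tau)}$. By Theorem \ref{thm:sdp}, with probability at least $1-\delta/3$ we have $\mb s_\tau=\pm\mb s$ for every close $\tau$.

It remains to show that $\tau_*$ is close. Condition also on the second group, and put $t_n=s_\tau(n)s(n)$. The mean of $q(\tau)$ is
\[
\bar q(\tau)=\frac1w\sum_{n\ne n'}C(n,n')^2\,h_n(\tau)h_{n'}(\tau)\,t_nt_{n'}\le\max_nh_n(\tau)^2.
\]
There are at most $1+2b/\alpha$ grid points. Moreover $\|\mb G_\tau\|^2\le2b$ and $\|\Sig\|\le b(2+\sqrt w)$. So \eqref{hw} and \eqref{Mblind} give $|q(\tau)-\bar q(\tau)|\le b\alpha$ for all $\tau$, with probability at least $1-\delta/3$.

The multiple $\tau_0$ of $\alpha$ in $[\sigma^2,\sigma^2+\alpha)$ is a close grid point. Its signs are correct, so $\bar q(\tau_0)\ge\min_nh_n(\tau_0)^2\ge1-b\alpha$. Therefore $\tau_*$ exists and $\tau_*\le\tau_0$. In the other direction, $\bar q(\tau_*)\ge1-3b\alpha$, so some $n$ satisfies
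\[
\gamma(n)^2+\sigma^2-\alpha-\tau_*\le v(n)-\tau_*\le\frac{\gamma(n)^2}{1-3b\alpha}\le\gamma(n)^2+6b^2\alpha.
\]
Hence $\tau_*$ is close, and the first two conclusions follow from \eqref{close}.

For the third, the difference $\widehat{\widetilde{\mb x}}_m-\varsigma\widehat{\mb x}_{m,W}$ equals
\[
\mb C\Om^{-1}\Big[\big(\Om-\Om^{(\tau_*)}\big)\big(\Om^{(\tau_*)}\big)^{-1}\Gam_M^{-1}+\Gam_M^{-1}-\varsigma\Gam^{-1}\Big]\widehat{\mb y}_m.
\]
The bracket has norm at most $C_b\chi\alpha$. Since $\Om\succeq\sigma^2b^{-1}\Id$, we also have $\|\mb C\Om^{-1}\|=\|\Id-\sigma^2\Gam^{-2}\Om^{-1}\|\le1+b^2$. Taking $c_1$ small completes the proof.
\end{proof}

For $\epsilon=1/(\chi\ell^2)$, the bound \eqref{Mblind} is at most $1/\kappa+\chi^2$ up to constants and logarithmic factors. This is clear if $w\ge1/4$. If $w<1/4$, then $\Id/2\preceq\Om\preceq(2+b^2)\Id$, so $\chi$ is bounded, and \eqref{taylor} for the partition into singletons gives $\kappa\le w$. By Theorem \ref{thm:main}(ii), the full scheme is therefore optimal up to logarithms whenever $\chi^2\le1/\kappa$, even against estimators that are told the magnitudes and the noise level.

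\section{Demonstrations on explicit sources}\label{sec:demo}

In this section the sources are Gaussian, $\sigma=0$, and the required probability of success is $9/10$. The variables $\zeta_n$ are independent and standard normal. In the first two subsections we take $|\Gam|=\Id$, so that $\Sig=\mb C$.

\subsection{Both bounds in Theorem \ref{thm:main} are attained}

Let $\widehat x(1)=\zeta_1$ and $\widehat x(n)=r\zeta_1+\zeta_n$ for $n\ge2$, where $r>0$. List the blocks of a partition starting with the one that contains frequency $1$. By the chain rule, each further block adds at least $\frac12\log(1+r^2)$ to the total correlation. Equality holds when only frequency $2$ is split off, so $\kappa=\frac12\log(1+r^2)$.

For uniformly random signs, the optimal rule estimates $s(1)s(n)$ by the sign of $\sum_m\widehat y_m(1)\widehat y_m(n)$. Given the first coordinate, its errors are independent. Let $r\to0$ with $M\kappa\to u$. The probability of success tends to $\Pr(\zeta_1\le\sqrt{2u})^{N-1}$, so $u\ge(1-o(1))\log N$ is necessary as $N\to\infty$. Part (i) is thus asymptotically sharp within a factor of two.

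Now keep the first two coordinates, and let $\widehat x(n)=\zeta_1+\theta\zeta_n$ for $n\ge3$. As $\theta\to0$, the shared information is still $\frac12\log(1+r^2)$, and only $s(1)s(2)$ remains in doubt. The error probability is at most $e^{-M\kappa}+o(1)$, so $M\kappa\ge3$ suffices for every $N$. Part (ii) is thus sharp up to a constant.

\subsection{Pairwise quantities do not determine the sample complexity}\label{sec:pairwise}

Suppose that the row $\mb u^\top$ of $\mb U$ at some vertex has all entries $\pm N^{-1/2}$. This holds at an endpoint of a path whose shift is the Jacobi matrix of the uniform distribution on $N$ points. Put $\mu=200N^5$. Consider two sources with independent values of unit variance, except at this vertex, where the variances are $1+\mu$ and $1/(1+\mu)$ respectively. Their spectral covariances are
\[
\Sig_{\rm loud}=\Id+\mu\mb u\mb u^\top\quad\text{and}\quad\Sig_{\rm quiet}=\Sig_{\rm loud}^{-1}.
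\]
The problem of testing $\mathcal N(\mb0,\Sig)$ against $\mathcal N(\mb0,\mb D_{\mb t}\Sig\mb D_{\mb t})$ is determined by the spectrum of $\Sig^{-1}\mb D_{\mb t}\Sig\mb D_{\mb t}$. This spectrum is unchanged when $\Sig$ is inverted. So the two sources have the same optimal error in every test between two sign patterns, and the same mutual information across every cut.

For the loud source, any two frequencies have mutual information at least $\frac12\log(\mu/(2N))=\log(10N^2)$. By the chain rule $\kappa\ge\log(10N^2)$, so \emph{one} observation suffices. For the quiet source, the diagonal entries are at most one, so the partition into singletons has total correlation at most $\frac12\log(1+\mu)$. Every estimator therefore needs
\[
M\ge\frac{N-1}{2\log(1+200N^5)}.
\]

The weighted observation graph of \cite{ZSS} does not determine the answer either. For $N\ge3$ and $0<r<1/(N-1)$, the matrices $\Sig_\pm=\Id\pm r(\mb1\mb1^\top-\Id)$ have the same absolute correlations. As $r\to1/(N-1)$, the determinant of $\Sig_-$ tends to zero while its proper principal minors stay bounded below. So $\kappa(\Sig_-)\to\infty$, and eventually one observation suffices. For $\Sig_+$, the singletons have total correlation at most $-\frac{N-1}2\log(1-r)\le1$, so $M\ge(N-1)/4$ is necessary.

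\subsection{Unknown magnitudes carry an additional cost}\label{sec:cond}

Let $N\ge3$ and $0<\theta<1$, and define
\[
\widehat x(n)=\zeta_n\ \text{ for }n\le N-1,\qquad\widehat x(N)=\sum_{n\le N-2}\zeta_n+\theta\zeta_{N-1}+\theta^2\zeta_N.
\]
The covariance has determinant $\theta^4$. The principal minor that omits only frequency $N-1$ is at least $\theta^2$, and all other proper principal minors are at least one. Hence $\kappa\ge\log(1/\theta)/(N-1)$. For small $\theta$, one observation recovers the signs if the magnitudes are known.

Now let $1/\gamma(n)$, $n\le N-2$, be independent and uniform on $[1,\sqrt2]$, and let $\gamma(N-1)=\pm1$. Let $\gamma(N)$ be the known positive constant that normalizes the last coordinate. Then \eqref{range} holds with $b=2$ after normalization. Collect the observations at frequency $n$ into $Y_n\in\mathbb R^M$. Then
\[
\frac{Y_N}{\gamma(N)}=T\pm\theta Y_{N-1}+\theta^2Z,\qquad T=\sum_{n\le N-2}\frac{Y_n}{\gamma(n)}.
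\]
The pair $(Y_{N-1},Z)$ is standard normal and independent of $(Y_1,\dots,Y_{N-2},T)$.

Suppose that $M\le N-2$. Then $Y_1,\dots,Y_{N-2}$ span $\mathbb R^M$ almost surely. Given these vectors, the numbers $1/\gamma(n)$ have a joint density, so $T$ has a conditional density, which does not depend on $\theta$. Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the laws of the data under the two signs of $\gamma(N-1)$ tends to zero with $\theta$.

Thus for small $\theta$, blind recovery needs at least $N-1$ observations, although $\kappa$ is arbitrarily large. The bound of Theorem \ref{thm:blind} cannot be replaced by $1+1/\kappa$ times a power of $\log N$.

\appendix

\section{Concentration of the empirical block correlations}

We use the notation of Section \ref{sec:sdp}, including the norm \eqref{norm} and the matrix $\mb F$ from the proof of Theorem \ref{thm:sdp}. The following estimate does not involve the condition number.

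\begin{prop}\label{prop:conc}
Let $\mb u_1,\dots,\mb u_{M_0}$ be i.i.d.\ and $\beta$-linear with covariance at most $8\Th$, and let $M_0\bar d\ge1$. Then the matrix \eqref{W} satisfies
\[
\E\|\mb W-\E\mb W\|_\nu\le C_0\beta^2\ell\sqrt{\frac{1+1/\bar d}{M_0}}.
\]
\end{prop}

\begin{proof}
\emph{Reduction to Gaussian vectors.} Write $\mb W=\sum_{a,a'}\xi_a\xi_{a'}\mb M_{aa'}$ in terms of the independent variables of all the samples. Then
\[
\mb W-\E\mb W=\sum_{a\ne a'}\xi_a\xi_{a'}\mb M_{aa'}+\sum_a(\xi_a^2-1)\mb M_{aa}.
\]
Each of the following replacements bounds the expected norm up to an absolute factor. By decoupling \cite[Theorem 3.1.1]{dG}, we replace $\xi_{a'}$ in the first sum by an independent copy $\xi'_{a'}$. By symmetrization and the contraction principle for symmetric variables with dominated tails \cite[Lemma 4.6]{LT}, we then replace $\xi_a$, $\xi_a'$ and $\xi_a^2-1$ by $\beta\zeta_a$, $\beta\zeta_a'$ and $\beta^2\zeta_a\zeta_a'$. Here the $\zeta_a,\zeta_a'$ are independent and standard normal.

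The two resulting sums are $\beta^2$ times the off-diagonal and diagonal parts of $\sum_{a,a'}\zeta_a\zeta'_{a'}\mb M_{aa'}$. Averaging over simultaneous sign changes of the pairs $(\zeta_a,\zeta_a')$ shows that each part has at most twice the expected norm of the whole. By Jensen's inequality, we may also increase the covariance of the Gaussian vectors to $8\Th$. Therefore
\[
\E\|\mb W-\E\mb W\|_\nu\le\frac{C_0\beta^2}{M_0}\E\|\mb Z\|_\nu,\qquad Z_{ij}=\sum_m\mb g_{m,i}^\top\mb B_{ij}\mb g'_{m,j},
\]
where the $\mb g_m,\mb g_m'$ are i.i.d.\ $\mathcal N(\mb0,\Th_{\cQ})$.

\emph{Row sums.} We have $(\mb Z\mb1)_i=\sum_m\langle\mb g_{m,i},(\mb B\mb g_m')_i\rangle$. The vector $\mb g_{m,i}$ is standard normal. The covariance of $(\mb B\mb g_m')_i$ is
\[
(\mb B\Th_{\cQ}\mb B)_{ii}=\mb K_{ii}^2-\mb K_{ii}\preceq2(\mb K_{ii}-\Id)\preceq2\Id.
\]
So $(\mb Z\mb1)_i$ is distributed as $\sum_ac_a\zeta_a\zeta_a'$ with $c_a^2\le2$ and $\sum_ac_a^2\le2M_0\nu_i$. Bernstein's inequality and a union bound give
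\begin{equation}\label{app1}
\E\max_i\frac{|(\mb Z\mb1)_i|}{\nu_i}\le C_0\Big(\sqrt{\frac{\ell M_0}{\bar d}}+\frac\ell{\bar d}\Big)\le C_0\ell\sqrt{\frac{M_0}{\bar d}}.
\end{equation}

\emph{Operator norm.} A centered Gaussian matrix $\mb G$ with at most $N$ columns satisfies
\begin{equation}\label{nck}
\E\|\mb G\|^2\le C_0\ell\max\big(\|\E\mb G^\top\mb G\|,\|\E\mb G\mb G^\top\|\big).
\end{equation}
This follows from the noncommutative Khintchine inequality \cite[Section 9.8]{Pisier} in the Schatten class of exponent $\ell$. The number of rows does not enter, because both matrices on the right have trace at most $N\|\E\mb G^\top\mb G\|$.

For $\mb t\in\mathbb R^{\cQ}$, let $\mb T=\mb D_{\mb N^{-1/2}\mb t}$. We have $\Th_{\cQ}\preceq2\Id+\mb F$ and $\tr(\mb T\mb F\mb T)\le\|\mb t\|_2^2$. So every fixed matrix $\mb Y$ with block rows $\mb Y_i$ satisfies
\begin{equation}\label{app2}
\E\|\mb Y^\top\mb T\mb g_m\|_2^2=\tr(\mb Y^\top\mb T\Th_{\cQ}\mb T\mb Y)\le2\sum_i\frac{t_i^2}{\nu_i}\|\mb Y_i\|_F^2+\|\mb Y\|^2\|\mb t\|_2^2.
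\end{equation}
Let $\mb Y^{(m)}$ be the matrix of the linear map $\mb t\mapsto\mb B\mb T\mb g_m'$. Applying \eqref{app2} to $\mb B$ and using \eqref{rows}, we get $\E\,\mb Y^{(m)\top}\mb Y^{(m)}\preceq8\Id$. Also
\[
\E\,\mb Y^{(m)}\mb Y^{(m)\top}=\mb B\Big(\bigoplus_i\nu_i^{-1}\Id\Big)\mb B\preceq\frac4{\bar d}\,\Id.
\]
Let $\mathcal Y$ be the matrix obtained by stacking the $\mb Y^{(m)}$ vertically. By \eqref{nck} and $M_0\bar d\ge1$,
\begin{equation}\label{app3}
\E\|\mb Y^{(m)}\|^2\le C_0\ell(1+1/\bar d),\qquad\E\|\mathcal Y\|^2\le C_0\ell M_0.
\end{equation}
The variables $R_i=\nu_i^{-1}\sum_m\|\mb Y_i^{(m)}\|_F^2$ are nonnegative Gaussian quadratic forms. By \eqref{rows}, their means are at most $2M_0/\bar d$. Hence $\E\exp(\bar dR_i/(8M_0))\le\sqrt2$, and
\begin{equation}\label{app4}
\E\max_iR_i\le C_0\ell M_0/\bar d.
\end{equation}

Now let $\mb G=\mb N^{-1/2}\mb Z\mb N^{-1/2}$, so that $\mb G^\top\mb t=\sum_m\mb Y^{(m)\top}\mb T\mb g_m$. Given the $\mb g_m'$, this is a centered Gaussian matrix. Denote the conditional expectation by $\E'$. Using \eqref{app2} for the second line, we have
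\begin{align*}
\|\E'\mb G^\top\mb G\|&=\Big\|\sum_m\mb Y^{(m)\top}\Big(\bigoplus_i\nu_i^{-1}\Id\Big)\mb Y^{(m)}\Big\|\le\frac{\|\mathcal Y\|^2}{\bar d},\\
\|\E'\mb G\mb G^\top\|&\le2\max_iR_i+\sum_m\|\mb Y^{(m)}\|^2.
\end{align*}
Applying \eqref{nck} conditionally, and then \eqref{app3} and \eqref{app4}, gives $\E\|\mb G\|^2\le C_0\ell^2M_0(1+1/\bar d)$. Together with \eqref{app1}, this proves the proposition.
\end{proof}

\end{document}
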